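# A One-Inequality Proof of the Dual Form of Maximum Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ihler showed that the log maximum expected utility of an influence diagram is the maximum of a free energy from which the conditional entropies of the decisions are subtracted. The known argument combines two variational identities by exchanging maximizations. In this work, we prove the full theorem from one application of Jensen's inequality and the evaluation of the objective at one explicit point, where all the subtracted entropies vanish. The proof covers perfect and imperfect recall, allows zero probabilities and utilities, and includes the recovery of an optimal strategy from any maximizer.

## 1 Introduction

Variational methods turn probabilistic queries into optimization problems, which can then be relaxed to obtain practical algorithms [Wainwright and Jordan, 2008]. Decision problems can be treated in the same way. An *influence diagram* (ID) adds decisions and a utility to a Bayesian network [Howard and Matheson, 2005], and asks for the strategy of *maximum expected utility* (MEU). The decisions may belong to one agent who remembers everything, or to several agents with limited information [Lauritzen and Nilsson, 2001].

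The main theorem of Liu and Ihler [2012, Theorem 3.1] gives a variational form of log MEU in both settings, and is the basis of their belief propagation algorithms. Its proof passes through a joint optimization over strategies and distributions. The distribution is introduced by the duality of the log-partition function. The two maximizations are then exchanged, and each policy is eliminated by a second variational identity, that of conditional entropy.

In this work, we show that the joint optimization and the second identity are unnecessary. The exponential of the objective is a weighted geometric mean, and the corresponding arithmetic mean is at most the expected utility of a strategy. This gives the upper bound. To attain it, we restrict the model to the configurations that obey a best *deterministic* strategy. The decisions then have no conditional entropy, and the value of the objective follows by substitution.

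Section 2 fixes notation, and Section 3 contains the theorem, its proof and two corollaries. We compare with earlier arguments in Section 4 and conclude in Section 5. The appendix explains a convention in the statement; the proof does not depend on it.

## 2 Background

### 2.1 Graphical Models

Let $\boldsymbol x=(x_i)_{i\in V}$ be a finite collection of variables with finite domains, and let

$$\theta(\boldsymbol x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha),$$

where $\mathcal I$ is a collection of subsets of $V$. We allow $\theta_\alpha$ to take the value $\log 0=-\infty$. Expectations are always sums over the support of the distribution concerned.

**Marginal Polytope.** Let $\mathbb M$ be the set of vectors $\boldsymbol\tau=(\tau_\alpha)_{\alpha\in\mathcal I}$ that arise as the marginals of some joint distribution. As in Liu and Ihler [2012], $\tau(\boldsymbol x)$ denotes the joint distribution of largest entropy with marginals $\boldsymbol\tau$. We write

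$$\langle\boldsymbol\theta,\boldsymbol\tau\rangle=\mathbb E_\tau[\theta(\boldsymbol x)],\qquad H(\boldsymbol x;\boldsymbol\tau)=-\mathbb E_\tau[\log\tau(\boldsymbol x)],\qquad H(x_A|x_B;\boldsymbol\tau)=-\mathbb E_\tau[\log\tau(x_A|x_B)].$$

The expectation of $\theta$ is the same under every distribution with marginals $\boldsymbol\tau$. The choice $\mathcal I=\{V\}$ is allowed, and makes $\mathbb M$ the set of all joint distributions.

### 2.2 Influence Diagrams

An ID is a directed acyclic graph on $V$ whose nodes are split into chance nodes $C$ and decision nodes $D$. It comes with a table $p_i(x_i|x_{\mathrm{pa}(i)})$ for each $i\in C$ and a utility $u(\boldsymbol x)\ge0$. These data enter only through

$$\exp(\theta(\boldsymbol x))=u(\boldsymbol x)\prod_{i\in C}p_i(x_i|x_{\mathrm{pa}(i)}),$$

whose normalization is the *augmented distribution* [Bielza et al., 1999]. Nothing below uses this particular form, so $\theta$ may be arbitrary.

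A *strategy* $\boldsymbol\delta$ assigns a conditional distribution $\delta_i(x_i|x_{\mathrm{pa}(i)})$ to each $i\in D$. It is *deterministic* if all these distributions are point masses; we then identify it with a list of functions $x_i=f_i(x_{\mathrm{pa}(i)})$. Define

$$w_{\boldsymbol\delta}(\boldsymbol x)=\exp(\theta(\boldsymbol x))\prod_{i\in D}\delta_i(x_i|x_{\mathrm{pa}(i)}),\qquad \mathrm{EU}(\boldsymbol\delta)=\sum_{\boldsymbol x}w_{\boldsymbol\delta}(\boldsymbol x),\qquad \mathrm{MEU}=\max_{\boldsymbol\delta}\mathrm{EU}(\boldsymbol\delta),$$

where the maximum is over all strategies, deterministic or not.

Since the policies are factors of $w_{\boldsymbol\delta}$, we take each decision family $\{i\}\cup\mathrm{pa}(i)$ to lie in some member of $\mathcal I$. This places no restriction on the ID, as one can add terms $\theta_\alpha=0$. Liu and Ihler [2012] leave this convention implicit in their theorem and impose it on their clusters in their Section 4.1. The appendix shows that the theorem is false without it.

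Each $\boldsymbol\tau\in\mathbb M$ induces a strategy $\boldsymbol\delta^\tau$, given by $\delta_i^\tau(x_i|x_{\mathrm{pa}(i)})=\tau(x_i|x_{\mathrm{pa}(i)})$. Where $\tau(x_{\mathrm{pa}(i)})=0$ the policy is chosen arbitrarily, and our statements hold for every such choice.

**Perfect Recall Assumption.** An ID has *perfect recall* if its decisions can be listed as $d_1,\dots,d_m$, consistently with the graph, so that $\{d_k\}\cup\mathrm{pa}(d_k)\subseteq\mathrm{pa}(d_j)$ whenever $k<j$. Let $r_{j-1}$ consist of the chance nodes that first appear as parents at $d_j$, and let $r_m$ consist of the remaining chance nodes. The *temporal ordering* is $o=(r_0,d_1,r_1,\dots,d_m,r_m)$, with any order inside each block.

## 3 Duality Form of MEU

For $\boldsymbol\tau\in\mathbb M$, let

$$F(\boldsymbol\tau)=\langle\boldsymbol\theta,\boldsymbol\tau\rangle+H(\boldsymbol x;\boldsymbol\tau)-\sum_{i\in D}H(x_i|x_{\mathrm{pa}(i)};\boldsymbol\tau).$$

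**Theorem 3.1** (Liu and Ihler, 2012). *(a). Every influence diagram satisfies*

$$\log\mathrm{MEU}=\max_{\boldsymbol\tau\in\mathbb M}F(\boldsymbol\tau),\tag{1}$$

*and every maximizer $\boldsymbol\tau^*$ induces an optimal strategy $\boldsymbol\delta^{\tau^*}$.*

*(b). Under perfect recall with temporal ordering $o$, the objective in (1) is*

$$F(\boldsymbol\tau)=\langle\boldsymbol\theta,\boldsymbol\tau\rangle+\sum_{k:\,o_k\in C}H(x_{o_k}|x_{o_{1:k-1}};\boldsymbol\tau).\tag{2}$$

*Proof.* (a) **Upper bound.** Collect the terms of $F$ under one logarithm and apply Jensen's inequality:

$$F(\boldsymbol\tau)=\mathbb E_\tau\Big[\log\frac{w_{\boldsymbol\delta^\tau}(\boldsymbol x)}{\tau(\boldsymbol x)}\Big]\le\log\sum_{\boldsymbol x:\,\tau(\boldsymbol x)>0}w_{\boldsymbol\delta^\tau}(\boldsymbol x)\le\log\mathrm{EU}(\boldsymbol\delta^\tau)\le\log\mathrm{MEU}.\tag{3}$$

In particular, $F(\boldsymbol\tau)=\log\mathrm{MEU}$ forces $\boldsymbol\delta^\tau$ to be optimal. Both claims therefore follow once we find a point with $F\ge\log\mathrm{MEU}$. If $\mathrm{MEU}=0$ any point will do, so assume $\mathrm{MEU}>0$.

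**Attainment.** Let $f$ be a best one among the finitely many deterministic strategies. Given any strategy $\boldsymbol\delta$, form a deterministic strategy $g$ by drawing every entry $g_i(y)$ independently from $\delta_i(\cdot|y)$. Then $\mathbb E[w_g(\boldsymbol x)]=w_{\boldsymbol\delta}(\boldsymbol x)$ for each $\boldsymbol x$, so $\mathrm{EU}(\boldsymbol\delta)=\mathbb E[\mathrm{EU}(g)]\le\mathrm{EU}(f)$. Hence $\mathrm{EU}(f)=\mathrm{MEU}$.

Let $\boldsymbol\tau^\circ$ be the marginals of the distribution $\mu=w_f/\mathrm{MEU}$. The family marginals force $x_i=f_i(x_{\mathrm{pa}(i)})$ for each $i\in D$, so the subtracted entropies in $F(\boldsymbol\tau^\circ)$ are zero. By definition, $H(\boldsymbol x;\boldsymbol\tau^\circ)$ is at least the entropy of $\mu$. Since $\mu=\exp(\theta)/\mathrm{MEU}$ on its support,

$$F(\boldsymbol\tau^\circ)\ge\mathbb E_\mu[\theta(\boldsymbol x)-\log\mu(\boldsymbol x)]=\log\mathrm{MEU}.$$

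(b) Every parent of $d_j$ precedes it in $o$ by construction, and every predecessor of $d_j$ is a parent by perfect recall. The terms subtracted in $F$ are thus exactly the decision terms of the chain rule $H(\boldsymbol x;\boldsymbol\tau)=\sum_kH(x_{o_k}|x_{o_{1:k-1}};\boldsymbol\tau)$. □

Jensen's inequality cannot be avoided, because the theorem contains it. Take $D=\emptyset$, $\mathcal I=\{V\}$ and $\exp(\theta(\boldsymbol x))=\tau(\boldsymbol x)a(\boldsymbol x)$ for a positive function $a$. Then (1) gives $\mathbb E_\tau[\log a]\le\log\mathbb E_\tau[a]$.

The point $\boldsymbol\tau^\circ$ also yields the two corollaries stated by Liu and Ihler [2012]. In both we assume $\mathrm{MEU}>0$.

**Corollary 3.2.** *Let $o$ be any ordering of $V$ in which each decision follows its parents. Let $\mathbb I$ be the set of $\boldsymbol\tau\in\mathbb M$ under which each decision is independent of its other predecessors given its parents. Then $\log\mathrm{MEU}$ is the maximum over $\mathbb I$ of the right side of (2).*

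*Proof.* On $\mathbb I$, conditioning a decision on its parents or on all its predecessors gives the same entropy, so (2) holds by the chain rule. Moreover $\boldsymbol\tau^\circ\in\mathbb I$, since under $\boldsymbol\tau^\circ$ each decision is a function of its parents. □

**Corollary 3.3.** *For real $\epsilon$, let $F_\epsilon(\boldsymbol\tau)=F(\boldsymbol\tau)+\epsilon\sum_{i\in D}H(x_i|x_{\mathrm{pa}(i)};\boldsymbol\tau)$. If $\boldsymbol\tau^*$ maximizes $F_\epsilon$ over $\mathbb M$ and induces a deterministic strategy, that strategy is optimal.*

*Proof.* The added term vanishes at both $\boldsymbol\tau^*$ and $\boldsymbol\tau^\circ$. Hence $F(\boldsymbol\tau^*)=F_\epsilon(\boldsymbol\tau^*)\ge F_\epsilon(\boldsymbol\tau^\circ)=\log\mathrm{MEU}$, and (3) applies. □

## 4 Related Works

Theorem 3.1(a) was first proved in the supplement to Liu and Ihler [2012]. Forms for Markov decision processes were developed by Cheng et al. [2013] and Lázaro-Gredilla et al. [2024], and the latter is used in recent work on active inference [Nuijten et al., 2026]. The simplest earlier proof we know is the original one, whose scheme also appears in Lázaro-Gredilla et al. [2024, Appendix A]. It has three steps:

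1. Apply the duality $\log\sum_{\boldsymbol x}\exp(\eta(\boldsymbol x))=\max_{\boldsymbol\tau}\{\langle\boldsymbol\eta,\boldsymbol\tau\rangle+H(\boldsymbol x;\boldsymbol\tau)\}$ to $\eta=\log w_{\boldsymbol\delta}$, for every strategy $\boldsymbol\delta$. This involves infinite parameters even when $\theta$ is finite.
2. Exchange the maximizations over $\boldsymbol\delta$ and $\boldsymbol\tau$.
3. Solve a constrained optimization at each decision, obtaining $\max_{\delta_i}\mathbb E_\tau[\log\delta_i]=-H(x_i|x_{\mathrm{pa}(i)};\boldsymbol\tau)$.

The optimal strategy is then found by following the maximizers back through these steps. That proof is short once its two identities are granted, but each identity needs its own Jensen-type inequality and a case of equality.

In our proof, step 1 shrinks to one use of Jensen's inequality and one substitution, both written out. Steps 2 and 3 disappear. They are replaced by the fact that an average of finitely many numbers is at most the largest of them. No continuous optimization is solved along the way, and the claim about strategies is read directly from (3).

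The ingredients have precedents. Bounding log expected utility by Jensen's inequality underlies EM methods for control [Dayan and Hinton, 1997, Toussaint and Storkey, 2006]. That deterministic strategies suffice is classical, and is Lemma 2.1 of Liu and Ihler [2012]; we proved it by drawing all random choices in advance, a device from Kuhn [1953]. For marginal MAP, where the decisions observe no chance variables, Liu and Ihler [2011, 2013] already prove a bound and attain it at the model clamped to an optimal assignment. Their bound conditions on all the maximized variables at once, which does not account for decisions that react to observations. Our $\mu$ is the analogue of their clamped distribution, with decision rules in place of an assignment. The chain rule argument for part (b) is that of Liu and Ihler [2012]. Our contribution is the observation that (3) and this one distribution suffice for the general theorem.

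## 5 Conclusion

We have derived the dual form of MEU from one inequality and one explicit maximizer. The argument also explains the role of the subtracted entropies. They supply the policy factors that turn Jensen's bound into an expected utility, and they cost nothing at a deterministic strategy, where the optimum can always be found.

## Appendix: Decision Families in the Marginal Polytope

We show that (1) can fail if $\mathcal I$ covers the factors of $\theta$ but omits a decision family. Let $h$ be a uniform bit, and let $s$ be a bit that equals $h$ with probability $3/4$ for either value of $h$. Let $d$ be a binary decision whose only parent is $s$, and let $u=1+\mathbf 1[d=h]$. Then

$$\mathrm{EU}(\delta)=\tfrac54+\tfrac14\big(\delta(0|0)+\delta(1|1)\big),$$

so the only optimal strategy is $d=s$.

Take $\mathcal I=\{\{h,s\},\{h,d\}\}$, which omits the family $\{s,d\}$. In the identity

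$$H(h,s,d)=H(h,s)+H(h,d)-H(h)-I(s;d\,|\,h),$$

the first three terms on the right are fixed by the marginals. The maximum entropy distribution is therefore the one that makes $s$ and $d$ independent given $h$.

The bound (3) holds for any $\mathcal I$. Suppose $F(\boldsymbol\tau)=\log\mathrm{MEU}$, so that all three of its inequalities are tight. The first says that $w_{\boldsymbol\delta^\tau}/\tau$ is constant on the support of $\tau$. The second says that $w_{\boldsymbol\delta^\tau}$ vanishes elsewhere. The third says that $\boldsymbol\delta^\tau$ is the rule $d=s$. Together they give

$$\tau(h,s,d)\propto\exp(\theta(h,s,d))\,\mathbf 1[d=s].$$

Given $h$, the variables $s$ and $d$ are then equal and non-constant, contradicting their independence. So no point of this smaller polytope attains $\log\mathrm{MEU}$.
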